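\documentclass[a4paper]{article}

\usepackage{times}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\PTIME}{\mathsf{PTIME}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Sig}[1]{\Sigma^p_{#1}}
\newcommand{\PiP}[1]{\Pi^p_{#1}}
\newcommand{\lMP}{\underline{MP}}
\newcommand{\uMP}{\overline{MP}}
\newcommand{\Osc}{\mathit{Osc}}
\newcommand{\Solve}{\textbf{Solve}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\title{Mean-payoff games with floating intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mean-payoff game, the question ``Can Eve force the payoff to be exactly $t$?'' is in $\NP\cap\coNP$, and so is the same question for a given interval. We show that these bounds depend on the position of the target being known. For a single weight function given in binary, it is $\NP$-complete to decide whether there is \emph{some} value that Eve can force exactly, and $\NP$-complete to decide whether she can make the running average converge. Convergence is the first level of a hierarchy. Suppose Eve must force the difference between the upper and lower limits of the running average into a union of intervals with $k$ boundaries. For fixed $k$ and binary inputs, deciding the winner is complete for the $k$-th level of the polynomial hierarchy. For unrestricted $k$ it is $\PSPACE$-complete, even in unary. Finally, games with finite unions of intervals are $\PSPACE$-hard if the payoff is any fixed rational convex combination of the two limits, other than the limits themselves.
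\end{abstract}

\section{Introduction}

Mean-payoff games are a standard model for the synthesis of systems that produce or consume a resource. Two players, Eve and Adam, build an infinite path in a weighted graph, and the payoff is the long-run average weight of this path. If Eve only has to reach a threshold, then positional strategies suffice and deciding the winner is in $\NP\cap\coNP$~\cite{em79,zp96}. The best threshold she can reach is found by binary search.

Hunter and Raskin~\cite{hr14} replaced the threshold by a finite union of intervals. They showed that the problem remains in $\NP\cap\coNP$ for one interval, and in particular for an exact value. More generally, they reduced every fixed number of intervals to the threshold problem. For an unrestricted number they proved a $\PSPACE$ upper bound and conjectured membership in $\NP\cap\coNP$. Their algorithms use two features of the objective: the intervals lie at known positions, and only the lower limit of the running average is measured. For thresholds neither feature affects the complexity. In this paper we show that for intervals both do.

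We begin with the optimization problem behind single interval games: what is the \emph{narrowest} interval Eve can enforce? This is the relevant question when a system has to run at a predictable rate but the rate itself is not prescribed. We call an interval \emph{floating} if its length is given and its position is not. If the position may also depend on the play, then Eve is trying to bound the \emph{oscillation} of the running average, that is, the difference between its upper and lower limits. The simplest case asks whether she can force the mean-payoff to exist as a limit. We determine the complexity of interval objectives on the oscillation for every number of interval boundaries. We also consider the \emph{mixed} mean-payoff, a convex combination of the two limits such as their midpoint.

\begin{table}[h]
\begin{center}
\small
\begin{tabular}{|l|c|c|}
\hline
Objective & Binary & Unary\\
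\hline\hline
Given interval or exact value~\cite{hr14} & $\NP\cap\coNP$ & $\PTIME$\\
\hline\hline
Floating interval or exact value & $\NP$-c & $\PTIME$\\
\hline
Convergence & $\NP$-c & $\PTIME$\\
\hline
Oscillation, $k$ boundaries, bounded target & $\Sig{k}$-c & $\PTIME$\\
\hline
Oscillation, $k$ boundaries, unbounded target & $\PiP{k}$-c & $\PTIME$\\
\hline
Oscillation, any number of intervals & \multicolumn{2}{c|}{$\PSPACE$-c}\\
\hline
Mixed mean-payoff, any number of intervals & \multicolumn{2}{c|}{$\PSPACE$-hard}\\
\hline
\end{tabular}
\caption{Complexity of deciding whether Eve wins ($k\geq 1$ is fixed)}\label{tab:summary}
\end{center}
\end{table}

Table~\ref{tab:summary} lists the results. All of them concern finite turn-based games with one weight function.
\begin{itemize}
\item For oscillation games with binary inputs, each boundary of the target adds exactly one quantifier alternation. In contrast, the games of~\cite{hr14} stay in $\NP\cap\coNP$ for every fixed number of boundaries. Our upper bounds allow open, closed and singleton intervals.
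\item For floating intervals, we show that the values Eve can force exactly may be the satisfying assignments of an arbitrary CNF formula, read as binary numbers. Unless $\PTIME=\NP$, the length of the narrowest interval she can enforce cannot be approximated within any factor in polynomial time.
\item For every fixed rational $\alpha\in(0,1)$, interval games with the payoff $(1-\alpha)\lMP+\alpha\uMP$ are $\PSPACE$-hard. The conjecture of~\cite{hr14} concerns $\alpha=0$, which is equivalent to $\alpha=1$. We do not address that case, but the conjecture extends to no rational $\alpha$ in between unless $\NP=\PSPACE$. We prove no upper bound for mixed payoffs.
\end{itemize}
A recent preprint gives a quasipolynomial algorithm for the threshold problem~\cite{oai26}. By~\cite{hr14}, such an algorithm carries over to any fixed number of given intervals. It cannot carry over to one floating interval unless all of $\NP$ can be solved in quasipolynomial time.

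The closest earlier work is on multi-dimensional games. Conjunctions of mean-payoff thresholds are $\coNP$-complete when the dimension is part of the input~\cite{vcdhrr15}. Brenguier and Raskin~\cite{br15} asked whether Eve can enforce some threshold vector in a given polyhedron. They proved this $\Sig2$-complete when the dimension is part of the input, and polynomial for fixed dimension and unary weights. A floating interval is the instance with two opposite weight functions, so its unary entry in the table is not new. Our lower bound shows that their polynomial algorithm cannot be extended to binary weights even in dimension two, unless $\PTIME=\NP$. The oscillation and the mixed payoffs are built from one weight function in the manner of mean-payoff expressions~\cite{cdehr10}. With several weight functions, Velner showed that games for such expressions are undecidable~\cite{vel15}. To our knowledge, no $\NP$-hardness result was known for any of the one-dimensional problems above.

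\paragraph{Structure of the paper} Section~\ref{sec:prelim} fixes notation and states the known results we use. Section~\ref{sec:osc} treats oscillation games and contains the main construction. Sections~\ref{sec:float} and~\ref{sec:mixed} adapt this construction to floating intervals and to mixed payoffs.

\section{Preliminaries}\label{sec:prelim}

We use the notation of~\cite{hr14}. A game graph $G=(V,V_\exists,E,w,q_0)$ is finite, every vertex has a successor, and the weights are integers of absolute value at most $W$. Starting from $q_0$, Eve chooses the next edge at vertices of $V_\exists$ and Adam chooses it elsewhere. The resulting infinite path is a play. Strategies may use unbounded memory.

A \emph{subgame} is a set $D\subseteq V$ in which every vertex has a successor. A subgame $U\subseteq D$ is a \emph{trap} for a player in $D$ if that player has no move from $U$ to $D\setminus U$. The \emph{attractor} of $U$ for a player $X$ in $D$ is the set of vertices from which $X$ can force a visit to $U$ in the game restricted to $D$. This takes fewer than $|V|$ moves, and the complement of the attractor is a trap for $X$.

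Let $C$ be the set of rationals with denominator at most $|V|$. It contains the average weight of every simple cycle and is invariant under integer translations. Its points are at least $1/|V|^2$ apart.

\begin{fact}[\cite{em79,zp96}]\label{fact:mp}
Let $D$ be a subgame, let $\nu\notin C$, and call either player Max and the other Min. Then $D$ splits into a trap for Min, on which Max has a positional strategy under which every simple cycle has average above $\nu$, and a trap for Max, on which Min has a positional strategy under which every simple cycle has average below $\nu$. For rational $\nu$, deciding which part contains a vertex is in $\NP\cap\coNP$, and in $\PTIME$ for unary weights.
\end{fact}

\subsection{Payoff functions}
The running average of a play after $n$ steps is the weight of its first $n$ edges divided by $n$. We write $\lMP$ and $\uMP$ for the lower and upper limits of this sequence. As in~\cite{hr14}, the \emph{mean-payoff} is $\lMP$.

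\paragraph{Oscillation.} We define $\Osc=\uMP-\lMP$. The running average converges if and only if $\Osc=0$.

\paragraph{Mixed mean-payoff.} For $\alpha\in(0,1)$ we define $MP_\alpha=(1-\alpha)\lMP+\alpha\uMP$.

\medskip\noindent None of these functions depends on a finite prefix of the play.

\subsection{Interval games}
An interval game $(G,I)$ for a payoff function has a target $I$, a finite union of intervals. Eve wins a play if its payoff is in $I$, and Adam wins it otherwise. In decision problems all finite endpoints are rational, and the encoding (binary or unary) applies to both weights and endpoints.

For oscillation games we take $I\subseteq[0,\infty)$. The half-line splits into maximal intervals, called \emph{pieces}, that lie alternately inside and outside $I$. We say that $I$ has $k$ \emph{boundaries} if there are $k+1$ pieces. Thus $\{0\}$ has one boundary and $\{1\}$ has two. We number the pieces from left to right and write $P_j$ for the player who wins on the $j$-th piece. Then $P_{j+1}$ is the opponent of $P_j$, and $I$ is bounded if and only if $P_k$ is Eve. For $1\leq j\leq k$, the union $K_j$ of the first $j$ pieces has the form $[0,c_j]$ or $[0,c_j)$.

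The \emph{floating interval problem} asks, given $G$ and $c\geq0$, whether there is a real $a$ such that Eve wins the interval mean-payoff game $(G,[a,a+c])$. We use the following characterization, which is what the single interval algorithm of~\cite{hr14} computes.

\begin{fact}[\cite{hr14}]\label{fact:hr}
Eve wins the interval mean-payoff game $(G,[a,b])$ if and only if $q_0$ lies in a trap for Adam on which she has two positional strategies, one under which every simple cycle has average at least $a$, and one under which every simple cycle has average at most $b$. This can be decided by solving $O(|V|)$ threshold games.
\end{fact}

\subsection{Quantified formulas}
We reduce from formulas
\[ \Phi \;=\; Q_kx_k\;\cdots\;\exists x_3\,\forall x_2\,\exists x_1\;\varphi, \]
where each $x_j$ is a block of $m$ Boolean variables $x_{j,0},\dots,x_{j,m-1}$ and $\varphi$ is a non-empty conjunction of non-empty clauses. We identify a value of $x_j$ with the number $\sum_i 2^ix_{j,i}$. Deciding $\Phi$ is $\Sig{k}$-complete for fixed odd $k$ and $\PiP{k}$-complete for fixed even $k$. It is $\PSPACE$-complete when $m=1$ and $k$ is unrestricted~\cite{sto76,wra76}.

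The odd blocks belong to Eve and the even blocks to Adam. The \emph{winner} of $\Phi$ is Eve if $\Phi$ is true and Adam otherwise. The winner has Skolem functions, which give each of the winner's blocks in terms of the opposing blocks of larger index. Whatever the opposing blocks are, the resulting assignment satisfies $\varphi$ if the winner is Eve and falsifies it if the winner is Adam.

\section{Oscillation games}\label{sec:osc}

In this section we prove the following result.

\begin{theorem}\label{thm:osc}
Consider the problem of deciding whether Eve wins an interval oscillation game.
\begin{enumerate}[(i)]
\item For binary inputs and targets with a fixed number $k\geq1$ of boundaries, it is $\Sig{k}$-complete for bounded targets and $\PiP{k}$-complete for unbounded targets. It is $\NP$-complete already for the target $\{0\}$.
\item For unary inputs and a fixed number of boundaries, it is in $\PTIME$.
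\item For an unrestricted number of boundaries it is $\PSPACE$-complete, with either encoding.
\end{enumerate}
\end{theorem}

\subsection{Lower bounds}\label{sec:lower}

A player who wants the oscillation to be at most $c_j$ has to settle on an interval of length $c_j$. With binary weights this interval has exponentially many possible positions, so its position can store a whole block of $\Phi$. The main task is to let the opponent check individual bits of the position using only one weight function.

The choice of a clause and a literal is familiar from Rabin games~\cite{ej88}, and revising an assignment whenever the opponent contradicts it follows the $\PSPACE$-hardness proofs for Muller games~\cite{hd05}. Loops that move the running average, and that lose for a player who never leaves them, appear in the reduction from parity games in~\cite{hr14}.

\paragraph{The target.} Given $\Phi$, let
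\[ N=3\cdot2^m,\qquad H_j=(j-1)N,\qquad c_1=0,\qquad c_j=2H_j+1\quad(2\leq j\leq k). \]
The pieces are $\{0\},(c_1,c_2],\dots,(c_{k-1},c_k],(c_k,\infty)$, and $I_\Phi$ is the union of the odd-numbered ones. So $P_j$ is the owner of the block $x_j$.

\paragraph{The game.} The game $G_\Phi$ is played in rounds, each with an integer \emph{score}. Rounds are grouped into \emph{loops}, which are either tests or swings. Play starts with a choice.
\begin{itemize}
\item \emph{Choice.} Adam picks a clause and Eve picks one of its literals, say on the variable $x_{j,i}$. Let $e$ be the value of this variable that makes the literal true if $P_j$ is Eve, and false if $P_j$ is Adam. Play moves to the test $(j,i,e)$.
\item \emph{Test $(j,i,e)$.} In each round, $P_j$ names an $m$-bit number $y$ whose bit $i$ is $e$, one bit at a time, starting with the most significant. Just after a bit in a position $i'>i$ is named, $P_{j+1}$ may \emph{flag} it. At most one bit is flagged per round. The score is
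\[ 3y+H_j\ \text{ if } e=1,\qquad 3y-H_j\ \text{ if } e=0. \]
If a bit with position $i'$ and value $e'$ was flagged, the next round starts the test $(j,i',e')$. Otherwise $P_{j+1}$ decides whether to play another round or to leave the test.
\item \emph{Swings.} If $j=1$, leaving the test leads back to the choice. If $j\geq2$, it leads to a loop with score $H_j$, then to a loop with score $N-H_j$, and then back to the choice. Player $P_j$ decides when to leave each of these two loops.
\item \emph{Noise.} If it is Eve who decides when to leave a loop, then in each of its rounds Adam adds $0$ or $1$ to the score.
\end{itemize}
We call $j$ the \emph{level} of these tests and swings. Note that
\begin{equation}\label{eq:range}
\text{all scores of level at most $j$ lie in } [-H_j,\,H_j+N].
\end{equation}

To obtain a game graph we make every round a path of exactly $L=2m+4$ edges. Two edges are for the choice, two are for each bit, one is for the noise and one is for the decision to leave. Slots that are not needed are filled with forced moves. A vertex records the slot, the current clause or loop, the flagged bit and the last move. Each term of the score is multiplied by $L$ and placed on an edge that determines it.

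The graph has $O(km^3+|\varphi|)$ vertices and can be built in polynomial time. At the end of a round its running average is the average of the scores so far, and within the $r$-th round it moves by $O(1/r)$. So $\lMP$ and $\uMP$ can be computed from the scores.

\begin{lemma}\label{lem:main}
The winner of $\Phi$ wins the oscillation game $(G_\Phi,I_\Phi)$.
\end{lemma}
\begin{proof}
Let $X$ be the winner of $\Phi$. Call level $j$ \emph{own} if $P_j=X$ and \emph{opposing} otherwise. Player $X$ maintains an assignment $z$ to all the variables. Its opposing blocks are initially arbitrary, and its own blocks are always given by the Skolem functions. The strategy is as follows.
\begin{itemize}
\item At the choice, if $X$ is Eve she picks a literal true under $z$. If $X$ is Adam he picks a clause false under $z$.
\item In a test of an own level $j$, $X$ always names $z_j$.
\item When a test $(j,i,e)$ of an opposing level starts, $X$ sets $z_{j,i}$ to $e$. In each round $X$ flags the first named bit above position $i$ that differs from $z_j$, if there is one.
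\item If $X$ decides when to leave a loop that started in round $r$, then $X$ leaves after $r^2$ rounds, unless a flag ends the loop first.
\item If $X$ is Adam, he takes the noise in round $r$ to be the $r$-th term of a fixed $0$-$1$ sequence whose averages have lower limit $0$ and upper limit $1$.
\end{itemize}
Consider a test $(j,i,e)$ at the moment it is reached, from the choice or by a flag. The rules give $e=z_{j,i}$ if the level is own, and $e\neq z_{j,i}$ if it is opposing. So $z_j$ is a legal number to name at an own level, and every test of an opposing level flips one bit of $z_j$. Also, if a loop starts in round $r$ and lasts $r^2$ rounds, then the running average at its end is within $O(1/r)$ of the average score of that loop.

Suppose first that the choice is made only finitely often. Flags increase the position $i$, so the play eventually stays in one loop, which the opponent of $X$ never leaves. This is a swing or a test of an own level, so its score is constant up to noise. If $X$ is Eve there is no noise and $\Osc=0$. If $X$ is Adam there is noise and $\Osc=1$, which is in the second piece. In both cases $X$ wins.

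Otherwise, let $j$ be the largest level that is tested infinitely often. We discard a prefix after which no larger level occurs. The opposing blocks of $z$ above $j$ are then constant.

\emph{Case 1: $j$ is an own level.} Then $z_j$ has a constant value $t$. If $j=1$, every score is $3t$ and $\Osc=0$. Let $j\geq2$. By~(\ref{eq:range}), the scores of smaller levels lie in $[N-H_j,H_j]$. These scores and those of level $j$ all lie in $[3t-H_j,\,3t+H_j+1]$, so $\Osc\leq c_j$. The swings of level $j$ occur infinitely often and $X$ decides their length, so
\[ \Osc\;\geq\;H_j-(N-H_j+1)\;=\;2H_{j-1}+N-1\;>\;c_{j-1}. \]
In either case $\Osc$ is in the $j$-th piece, which belongs to $X$.

\emph{Case 2: $j$ is an opposing level.} Let $i$ be the largest position such that $z_{j,i}$ is flipped infinitely often. Eventually the bits above $i$ are constant. Put $p=2^i+\sum_{i'>i}2^{i'}z_{j,i'}$. From then on no test at position $i$ of level $j$ ends with a flag, so every number named in it agrees with $z_j$ above $i$. These tests alternate between $e=1$ and $e=0$. If $e=1$, all named numbers are at least $p$. If $e=0$, they are all at most $p-1$. Allowing for noise, we get
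\[ \uMP\geq 3p+H_j\qquad\text{and}\qquad \lMP\leq 3(p-1)-H_j+1. \]
Hence $\Osc\geq2H_j+2>c_j$. By~(\ref{eq:range}) we also have $\Osc\leq2H_j+N$, which is less than $c_{j+1}$ if $j<k$. So $\Osc$ is in piece $j+1$, which belongs to $X$.
\end{proof}

The lower bounds of Theorem~\ref{thm:osc} follow. The target $I_\Phi$ has $k$ boundaries. It is bounded for odd $k$, unbounded for even $k$, and equal to $\{0\}$ for $k=1$. Exchanging the players and complementing the target gives the remaining cases of~(i). For $m=1$ all weights and endpoints are $O(k)$, which gives $\PSPACE$-hardness in unary.

\subsection{Upper bounds}

We remove the boundaries one at a time, starting with the largest. To remove the $j$-th boundary, $P_j$ proposes an interval of length about $c_j$ and undertakes to keep the running average inside it. The recursion has the shape of Zielonka's algorithm~\cite{zie98}, and the switching between two positional strategies comes from~\cite{hr14}. Two points need care: there is a continuum of proposals, and a proposal may overlap an end of an earlier proposal by the other player.

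After multiplying the weights and endpoints by a common denominator, we may assume that $c_1,\dots,c_k$ are integers. For $0\leq j\leq k$, a play is won \emph{at level $j$} by $P_i$ if $\Osc$ is in the $i$-th piece with $i\leq j$, and by $P_{j+1}$ otherwise. Level $k$ is the original objective, and at level $0$ every play is won by $P_1$. Levels $j-1$ and $j$ have the same winner whenever $\Osc\in K_j$.

\subsubsection{Windows}
A \emph{window} is a non-empty interval $J=(a,b)\subseteq(-W-1,W+1)$ with $a,b\notin C$, together with a player for each end, who is said to \emph{keep} that end. A \emph{position} is a triple $(v,n,s)$ consisting of a vertex, a number of steps $n\geq1$ and a total weight $s\in\mathbb{Z}$. It need not be reachable. The \emph{margins} of the two ends at this position are $s-an$ and $bn-s$. An end is \emph{breached} if its margin is at most $0$. The \emph{$J$-margin of a player} is the least margin of an end kept by that player, or $+\infty$ if there is no such end.

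Let $D$ be a subgame. We say that $X$ \emph{wins $(D,J,j)$} if for every $M\geq1$ there is an $M'$ with the following property. From every position in $D$ at which both $n$ and the $J$-margin of $X$ are at least $M'$, player $X$ has a strategy in $D$ ensuring that:
\begin{enumerate}[(a)]
\item the $J$-margin of $X$ is at least $M$ up to and including the first breach of an end kept by the opponent, and forever if there is no such breach;
\item if there is no such breach, then $X$ wins the play at level $j$.
\end{enumerate}
We call this a winning strategy \emph{with guarantee $M$}. A set $U\subseteq D$ is a \emph{dominion} of $X$ in $(D,J,j)$ if it is a trap for the opponent in $D$ and $X$ wins $(U,J,j)$. A \emph{solution} is a partition of $D$ into two dominions, possibly empty, one for each player.

The keeper of an end \emph{holds} it on $D$ if the keeper has a positional strategy on $D$ under which every simple cycle increases its margin. The other player \emph{breaks} it on $U\subseteq D$ if $U$ is a trap for the keeper and the other player has a positional strategy on $U$ under which every simple cycle decreases its margin. By Fact~\ref{fact:mp}, each end is either held on $D$ or broken on a non-empty subset.

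One step changes a margin by at most $2W+1$, and every path decomposes into simple cycles and fewer than $|V|$ further edges. Put $\Delta=|V|(2W+1)$. If every simple cycle under a positional strategy increases some margin, then that margin tends to infinity under the strategy. It also never falls more than $\Delta$ below its initial value, even if one arbitrary step is taken first.

A window $J'\subseteq J$ is an \emph{$X$-refinement} of $J$ if every end of $J'$ kept by the opponent of $X$ is also an end of $J$ kept by that opponent. The $J$-margin of $X$ is then at least the $J'$-margin of $X$. Every window is an $X$-refinement of itself.

\begin{lemma}\label{lem:tighten}
Let $J'$ be an $X$-refinement of $J$, and suppose $X$ holds on $D$ every end of $J'$ that $X$ keeps. For every $M$ there is an $n_0$ such that, from any position with $n\geq n_0$ at which the $J$-margin of $X$ is at least $M+\Delta$, player $X$ can keep this margin at least $M$ forever while the $J'$-margin of $X$ tends to infinity.
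\end{lemma}
\begin{proof}
A cycle that increases the lower margin of $J'$ also increases the lower margin of $J$, and similarly for upper margins. This settles the case in which $X$ keeps at most one end of $J'$.

If $X$ keeps both, then $X$ uses the holding strategy for the lower end while the running average is at most the midpoint of $J'$, and the one for the upper end otherwise. Consider the lower margin of either window. Above the midpoint it is at least $n|J'|/2$. During a maximal stretch of other positions, it falls by at most $\Delta$ from its value just before the stretch, or from its initial value if the play starts in that stretch. If the stretch is infinite, the margin tends to infinity. The upper margins behave symmetrically. So both margins of $J'$ tend to infinity, and it suffices to take $n_0|J'|/2\geq M+\Delta$.
\end{proof}

\begin{lemma}\label{lem:dom}
The following hold for every $(D,J,j)$.
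\begin{enumerate}[(i)]
\item Dominions of different players are disjoint. In particular there is at most one solution.
\item If $X$ breaks an end on $U$, then $U$ is a dominion of $X$.
\item If $X$ wins $(D,J,j)$, then $X$ holds on $D$ every end that $X$ keeps.
\item Let $A$ be the attractor for $X$ of a dominion of $X$. Adding $A$ to the part of $X$ in a solution of $(D\setminus A,J,j)$ gives a solution of $(D,J,j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Start at a common vertex with $n$ large and $s$ close to $n(a+b)/2$, and let both players use winning strategies with guarantee $1$. A first breach would contradict~(a) for the keeper of the breached end. So there is none, and by~(b) both players win the play, which is impossible.

(ii) Under the breaking strategy the margin of the broken end tends to $-\infty$. The sum of the two margins increases at every step, so every simple cycle increases the other margin. Hence $M'=M+\Delta$ suffices.

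(iii) Otherwise the opponent has a non-empty dominion by~(ii). This contradicts~(i), as $D$ is a dominion of $X$.

(iv) Attracting the play to the dominion costs at most $\Delta$ of margin, so $A$ is a dominion of $X$. Given $M$, let $M_A\geq M$ be the corresponding constant for $A$. In the part of $D\setminus A$ belonging to $X$, player $X$ uses a winning strategy with guarantee $M_A+\Delta$, starting with $n\geq M_A$. The opponent can leave this part only by moving to $A$, and $X$ then switches to the strategy for $A$. The other part remains a trap for $X$ in $D$, because $D\setminus A$ is such a trap.
\end{proof}

\subsubsection{Removing a boundary}
Fix $j\geq1$. For real $t$ and $\varepsilon>0$, the \emph{proposal} $T(t,\varepsilon)$ is the interval
\[ (t-\varepsilon,\;t+c_j+\varepsilon)\ \text{ if } c_j\in K_j,\qquad (t+\varepsilon,\;t+c_j-\varepsilon)\ \text{ if } c_j\notin K_j. \]
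Let $J[t,\varepsilon]=J\cap T(t,\varepsilon)$. An end that it shares with $J$ retains its keeper, and a new end is kept by $P_j$. For fixed $t$ and all sufficiently small $\varepsilon$, this set is either empty or a $P_j$-refinement of $J$.

\begin{lemma}\label{lem:defend}
Suppose there is a $t$ such that, for all sufficiently small $\varepsilon$, the set $J[t,\varepsilon]$ is non-empty and $P_j$ wins $(D,J[t,\varepsilon],j-1)$. Then $P_j$ wins $(D,J,j)$.
\end{lemma}
\begin{proof}
Write $P=P_j$ and fix $M$. Let $J_0=J$ and $J_i=J[t,\varepsilon_i]$, where $\varepsilon_1>\varepsilon_2>\cdots$ are sufficiently small and tend to $0$. By Lemma~\ref{lem:dom}(iii), for $i\geq1$ player $P$ holds the ends of $J_i$ that $P$ keeps. The window $J_1$ is a $P$-refinement of $J_0$. If $c_j\in K_j$, then each $J_{i+1}$ is a $P$-refinement of $J_i$.

Player $P$ plays in phases $i=1,2,\dots$. Phase $i$ begins with the strategy of Lemma~\ref{lem:tighten} for $J_i\subseteq J_{i-1}$. Once $n$ and the $J_i$-margin are large enough, $P$ switches to a winning strategy for $(D,J_i,j-1)$ with guarantee $M+\Delta$. If $c_j\notin K_j$, the first phase lasts forever. If $c_j\in K_j$, then $P$ abandons this winning strategy and starts phase $i+1$ as soon as both of the following hold:
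\begin{itemize}
\item two running averages seen in phase $i$ differ by more than $c_j$;
\item $n$ is large enough to apply Lemma~\ref{lem:tighten} to $J_{i+1}\subseteq J_i$.
\end{itemize}
We choose $M'$ large enough to start phase $1$. Until an end of $J$ kept by the opponent is breached, the $J_{i-1}$-margin of $P$ is at least $M$ throughout phase $i$. This gives~(a).

Suppose there is no such breach. Then the running average lies in $J_{i-1}$ throughout phase $i$. If there are infinitely many phases, then $\Osc\leq\inf_i|J_i|\leq c_j$, and the rule for changing phase gives $\Osc\geq c_j$. In this case $c_j$ is the largest element of $K_j$. So it lies in the $j$-th piece and $P$ wins.

If there is a last phase, then $P$ wins the play at level $j-1$, and it suffices to show that $\Osc\in K_j$. If $c_j\in K_j$, this holds because the phase never ends. If $c_j\notin K_j$, the running average eventually stays in $J_1$, so $\Osc\leq|J_1|<c_j$.
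\end{proof}

\begin{lemma}\label{lem:attack}
Suppose that $P_{j+1}$ holds on $D$ every end of $J$ that $P_{j+1}$ keeps. Suppose also that for every $t$, and all $\varepsilon$ sufficiently small for that $t$, either $J[t,\varepsilon]$ is empty or $P_{j+1}$ wins $(D,J[t,\varepsilon],j-1)$. Then $P_{j+1}$ wins $(D,J,j)$.
\end{lemma}
\begin{proof}
Write $Q=P_{j+1}$ and $J=(a,b)$, and fix $M$. Call a proposal \emph{refuted} if it defines a window $J'$ such that $Q$ wins $(D,J',j-1)$. Every interval $[\ell,u]\subseteq[a,b]$ with $u-\ell\in K_j$ lies in a refuted proposal. Indeed, take $t=\ell$ if $c_j\in K_j$, take $t\in(u-c_j,\ell)$ otherwise, and let $\varepsilon$ be small. For a given proposal, the pairs $(\ell,u)$ with both coordinates in it form an open subset of $\mathbb{R}^2$. By Lindel\"of's theorem, countably many refuted proposals therefore suffice to contain all these intervals. List them so that each occurs infinitely often.

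Player $Q$ plays one stage for each entry $T$ of the list. Let $J'$ be the window defined by $T$. First $Q$ applies Lemma~\ref{lem:tighten} to $J\subseteq J$ for at least one step, until $n$ and the $J$-margin are as large as required below. The ends of $J'$ kept by $Q$ are ends of $J$, so $Q$ can then follow a winning strategy for $(D,J',j-1)$ with guarantee $M+\Delta$. The stage ends, possibly at once, when an end of $J'$ kept by $P_j$ is breached.

We claim that the $J$-margin of $Q$ is at least $M+\Delta$ in this second part of the stage. It holds at the start by the choice of the first part. For an end shared with $J'$ it then follows from the guarantee. Suppose instead that $Q$ keeps $a$ and that $J'$ has lower end $a'>a$. Before $a'$ is breached, the margin of $a$ exceeds $(a'-a)n$, and the breaching step lowers it by at most $2W+1$. This is enough when $n$ is large. The upper end is symmetric. So the next stage can start, and~(a) holds.

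Suppose no end of $J$ kept by $P_j$ is ever breached. Then $[\lMP,\uMP]\subseteq[a,b]$. If some stage lasts forever, then $Q$ wins the play at level $j-1$. This means that $\Osc$ is in a piece of $Q$ with index below $j$, so $Q$ also wins at level $j$. Otherwise every stage ends with the running average outside its proposal. The proposals are open and each occurs infinitely often, so none of them contains $[\lMP,\uMP]$. Hence $\Osc\notin K_j$ and $Q$ wins at level $j$.
\end{proof}

\subsubsection{The algorithm}
It remains to reduce the proposals to finitely many. We use an equivalence similar to the region equivalence of timed automata~\cite{ad94}. Call an increasing bijection $h$ of $\mathbb{R}$ \emph{admissible} if it fixes every point of $C$ and satisfies $h(x+1)=h(x)+1$. Two windows are \emph{equivalent} if they have the same keepers and an admissible map sends one to the other.

For $J=(a,b)$ let $S_J=C\cup(a+\mathbb{Z})\cup(b+\mathbb{Z})$, a discrete periodic set. Call $\varepsilon\in(0,\frac12)$ \emph{small for $t$} if $[t-\varepsilon,t+\varepsilon]$ contains no point of $S_J\setminus\{t\}$. A piecewise linear admissible map can fix $S_J$ and $t$ while moving $t-\varepsilon$ and $t+\varepsilon$, independently, to any other small distances from $t$. Since $c_j$ is an integer, this has three consequences.
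\begin{itemize}
\item The sets $J[t,\varepsilon]$ with $\varepsilon$ small for $t$ are all empty or all equivalent. We write $J[t]$ for any one of them.
\item If $h$ is admissible, then $J[t]$ and $h(J)[h(t)]$ are both empty or are equivalent.
\item Up to equivalence, $J[t]$ depends only on the point of $S_J$, or the gap between consecutive points of $S_J$, that contains $t$.
\end{itemize}
Moreover $J[t]$ is empty unless $t\in[a-c_j,b]$. So Algorithm~\ref{alg:solve} needs to try only finitely many values of $t$.

\begin{algorithm}
\caption{$\Solve(D,J,j)$}\label{alg:solve}
\begin{algorithmic}
\REQUIRE A subgame $D$, a window $J$ and a level $j$.
\ENSURE The solution $(D_{\mathrm{Eve}},D_{\mathrm{Adam}})$ of $(D,J,j)$.
\STATE $D_{\mathrm{Eve}}\leftarrow\emptyset$; $D_{\mathrm{Adam}}\leftarrow\emptyset$
\WHILE{$D\neq\emptyset$}
\IF{some player breaks an end of $J$ on a non-empty set $U\subseteq D$}
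\STATE $X\leftarrow$ that player
\ELSIF{$j\geq1$ and, for some non-empty $J[t]$, the part $U$ of $P_j$ in $\Solve(D,J[t],j-1)$ is non-empty}
\STATE $X\leftarrow P_j$
\ELSE
\STATE $X\leftarrow P_{j+1}$; $U\leftarrow D$
\ENDIF
\STATE $A\leftarrow$ the attractor of $U$ for $X$ in $D$
\STATE $D_X\leftarrow D_X\cup A$; $D\leftarrow D\setminus A$
\ENDWHILE
\RETURN $(D_{\mathrm{Eve}},D_{\mathrm{Adam}})$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Every $(D,J,j)$ has a solution, and $\Solve(D,J,j)$ returns it. Equivalent windows have the same solution.
\end{lemma}
\begin{proof}
We use induction on $j$. We first check that in each of the three branches $U$ is a dominion of $X$ in the current subgame. In the first branch this is Lemma~\ref{lem:dom}(ii). In the second it is Lemma~\ref{lem:defend}, because by induction the solution for $J[t,\varepsilon]$ is the same for all small $\varepsilon$. In the third branch both ends are held on $D$. If $j\geq1$ we apply Lemma~\ref{lem:attack}. If $j=0$, then $P_1$ wins every play, and Lemma~\ref{lem:tighten} with $J'=J$ gives~(a). By Lemma~\ref{lem:dom}(iv) and induction on $|D|$, the output is a solution.

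Now let $h$ be admissible. Holding and breaking depend only on the position of an end relative to $C$. So replacing each $t$ by $h(t)$ turns a run for $J$ into a run for $h(J)$ with the same output. The last claim follows because solutions are unique.
\end{proof}

To solve the game, put $g=1/(3|V|^2)$ and call $\Solve(V,J,k)$ with $J=(-W-g,W+g)$ and arbitrary keepers. On every play from $q_0$, both margins are at least $gn$. The player whose dominion contains $q_0$ can stay there until $n$ is large and then follow a winning strategy. No end is ever breached, so this player wins $(G,I)$.

\paragraph{Size of the numbers.} Let $\delta_j=g/4^{k+1-j}$. We maintain that, in a call at level $j$, the points of $S_J$ are at least $4\delta_j$ apart. This holds initially. In such a call we try the values
\[ t\in\bigl(S_J\cup(S_J+2\delta_j)\bigr)\cap[a-c_j,b] \]
with $\varepsilon=\delta_j$. These values meet every relevant point and gap, and $\varepsilon$ is small for each of them. The points of $S_{J[t]}$ are then at least $\delta_j=4\delta_{j-1}$ apart. Every end that occurs is a point of $C$ plus an integer multiple of $\delta_1$, so it has polynomially many bits.

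The recursion has depth $k$, so the algorithm runs in polynomial space. Each call makes $O(|V|^3(W+c_j+1))$ recursive calls and solves $O(|V|)$ threshold games. For fixed $k$ and unary inputs the running time is therefore polynomial.

\paragraph{Alternation.} We show by induction on $j\geq1$ that membership in the part of $P_j$ in the solution at level $j$ is in $\Sig{j}$. The third branch ends the loop and gives nothing to $P_j$. It therefore suffices to guess at most $|V|$ successive dominions of the first two kinds, the last of which belongs to $P_j$ and has the given vertex in its attractor. Any such sequence is sound, by Lemmas~\ref{lem:dom}, \ref{lem:defend} and~\ref{lem:correct}.

A dominion of the first kind is certified by a positional strategy. For one of the second kind we guess $t$ and $U$, check that $U$ is a trap for $P_{j+1}$, and check that $P_j$ wins $(U,J[t],j-1)$. If $j=1$, this takes polynomially many threshold queries, so the check is in $\NP\cap\coNP$. If $j>1$, it says that no vertex belongs to $P_{j-1}$ in the solution of $(U,J[t],j-1)$, which is in $\PiP{j-1}$ by induction.

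Thus deciding whether $P_k$ wins is in $\Sig{k}$. Since $P_k$ is Eve exactly when $I$ is bounded, this completes the proof of Theorem~\ref{thm:osc}.

\section{Floating interval games}\label{sec:float}

In this section we return to the payoff $\lMP$ and the single interval games of~\cite{hr14}. The thresholds that Eve can guarantee form a half-line, which is why binary search finds the best one. We show that the values she can force exactly have no comparable structure.

\subsection{Lower bound}
Let $\varphi$ be a CNF formula over one block $x_{1,0},\dots,x_{1,m-1}$. We may assume that it contains the clause $x_{1,0}\vee\neg x_{1,0}$. Take the game of Section~\ref{sec:lower} for $\exists x_1\,\varphi$, which has no swings and no noise, and divide all weights by $3$. In the resulting game $G_\varphi$, the score of a round is the number that Eve names.

\begin{lemma}\label{lem:spectrum}
Let $a\leq b<a+1$. Eve wins the interval mean-payoff game $(G_\varphi,[a,b])$ if and only if $[a,b]$ contains a satisfying assignment of $\varphi$.
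\end{lemma}
\begin{proof}
If $t\in[a,b]$ satisfies $\varphi$, then Eve always picks a literal true under $t$ and always names $t$. The payoff is exactly $t$.

Suppose $[a,b]$ contains no satisfying assignment. Call an $m$-bit number $t$ \emph{separating} if $t-1<a$ and $b<t+1$. We claim that Adam wins from a test $(1,i,e)$ if $e$ differs from bit $i$ of some separating $t$. He never leaves a test, and he flags the first named bit above the current position that differs from $t$. After finitely many flags the test no longer changes. From then on, all named numbers agree with $t$ above the tested position and differ from $t$ in that position. So they are all at least $t+1$ or all at most $t-1$, and the payoff is outside $[a,b]$.

It remains to reach such a test. If $[a,b]$ contains an $m$-bit number $t$, then $t$ is separating, and Adam picks a clause that $t$ falsifies. If $[a,b]$ lies strictly between two consecutive $m$-bit numbers, then both are separating and their last bits differ. Adam then picks the clause $x_{1,0}\vee\neg x_{1,0}$. In the remaining case $[a,b]$ is disjoint from $[0,2^m-1]$, and Adam wins every play.
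\end{proof}

\begin{corollary}
For every CNF formula $\varphi$ on $m$ variables there is a mean-payoff game, with $O(m^3+|\varphi|)$ vertices and weights of $O(m)$ bits, in which the real values Eve can force exactly are the satisfying assignments of $\varphi$.
\end{corollary}

In particular, a game with $O(m^3)$ vertices can have $2^m$ isolated exact values.

\subsection{Upper bound}
To solve the floating interval problem, guess a trap for Adam containing $q_0$ and two positional strategies for Eve on it. Compute the least cycle average $a'$ under the first and the greatest cycle average $b'$ under the second. Accept if $b'-a'\leq c$. By Fact~\ref{fact:hr}, Eve then wins with the interval $[a',a'+c]$. Conversely, every interval of length $c$ with which she wins gives an accepting guess.

This also shows that only the left endpoints in $C\cap[-W,W]$ need to be tried, which takes polynomial time for unary inputs. Together with Lemma~\ref{lem:spectrum} we obtain the following.

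\begin{theorem}\label{thm:float}
For binary inputs the floating interval problem is $\NP$-complete, even for $c=0$. Moreover, it is $\NP$-hard to distinguish games in which Eve can force some exact value from games in which she can enforce no interval of length less than $1$. For unary inputs the problem is in $\PTIME$.
\end{theorem}

\section{Mixed mean-payoff games}\label{sec:mixed}

In this section the intervals are again at given positions, and the payoff is $MP_\alpha$. For a threshold objective the choice of $\alpha$ does not affect the winner, because optimal positional strategies bound both limits. With several intervals, the payoff carries enough information about both limits to repeat the reduction of Section~\ref{sec:lower}.

\begin{theorem}\label{thm:mixed}
For every fixed rational $\alpha\in(0,1)$, deciding whether Eve wins an interval $MP_\alpha$ game with an unrestricted number of intervals is $\PSPACE$-hard, even for unary inputs.
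\end{theorem}
\begin{proof}
Write $\alpha=p/q$ with $0<p<q$, and let $\Phi$ have $k$ blocks of one variable each. As before, $P_j$ is Eve for odd $j$ and Adam for even $j$. For $1\leq j\leq k$ put
\[ \ell_j=3j-p(3k+6j),\qquad u_j=3j+(q-p)(3k+6j). \]
Then $(1-\alpha)\ell_j+\alpha u_j=3j$. We have $\ell_{j+1}\leq\ell_j-3$ and $u_{j+1}\geq u_j+3$, and also $\ell_1+2<3$ and $u_1>3k+2$. So the $3k$ intervals $[\ell_j,\ell_j+2]$, $[3j,3j+2]$ and $[u_j,u_j+2]$ are pairwise disjoint.

We use the game $G_\Phi$, which has no flags since $m=1$, with the following changes.
\begin{itemize}
\item There is no noise, and every level has swings, including level $1$.
\item The test $(j,0,e)$ has score $u_j+1$ if $e=1$ and $\ell_j+1$ if $e=0$.
\item The two swings after this test have scores $u_j+2e$ and $\ell_j+2e$.
\end{itemize}
All scores of levels below $j$ lie in $[\ell_j+2,u_j]$. For each $j$ we assign to $P_j$ the payoffs
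\[ \{3j,\ 3j+2,\ \ell_j+1,\ u_j+1\} \]
and to $P_{j+1}$ the payoffs
\[ (3j,3j+2)\ \cup\ \{\ell_j,\ \ell_j+2,\ u_j,\ u_j+2\}. \]
No payoff is assigned twice. The target is the set of payoffs assigned to Eve. All weights and endpoints are $O(k)$, so the reduction is polynomial in unary.

Let the winner $X$ of $\Phi$ follow the strategy of Lemma~\ref{lem:main}. If the opponent stays in one loop forever, the payoff is the score of that loop. Each score is assigned to the player who does not decide when to leave its loop, so $X$ wins.

Otherwise let $j$ be the largest level tested infinitely often. If $X=P_j$, then $z_j$ eventually has a constant value $e$. From then on all scores lie in $[\ell_j+2e,u_j+2e]$, and the swings bring the running average arbitrarily close to both endpoints infinitely often. So $MP_\alpha=3j+2e$, which is assigned to $X$.

If $X=P_{j+1}$, then the tests of level $j$ alternate between $e=0$ and $e=1$, and $X$ decides their length. So $\lMP\in[\ell_j,\ell_j+1]$ and $\uMP\in[u_j+1,u_j+2]$. It follows that
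\[ 3j\;<\;3j+\alpha\;\leq\;MP_\alpha\;\leq\;3j+1+\alpha\;<\;3j+2, \]
and this payoff is also assigned to $X$. Hence Eve wins the game if and only if $\Phi$ is true.
\end{proof}

\end{document}
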